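\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}

\begin{document}

\begin{center}
{\Large UNIVERSAL INEQUALITIES FOR LIPSCHITZ FUNCTIONS\\ AND DISTANT SETS IN PRODUCTS\\[1mm] OF BOUNDED METRIC SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} In a product of $n$ metric probability spaces of diameter at most 1, with the sum metric, we consider two extremal quantities: the largest probability that a 1-Lipschitz function exceeds its mean by $r$, and the largest product of the measures of two sets at distance $r$. Their exponential rates were known. We prove two-sided normal bounds for both, of the form that Alfers, Dinges, Serov and Zubkov found for the binomial law. The bounds match up to a shift of $r$ by an absolute constant and a factor that tends to 1 as the rate grows. For $r\geqslant n^{15/16}$ no factor is needed. For two sets, parallel half-spaces are optimal at all distances, up to a factor $1+\varepsilon$ and a shift depending on $\varepsilon$ only.
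\end{quote}

\bigskip

Let $(\Omega_i,d_i)$, $1\leqslant i\leqslant n$, be complete separable metric spaces of diameter at most 1 with Borel probability measures $\mu_i$. Give their product the measure $\mu=\mu_1\times\dots\times\mu_n$ and the metric $d(x,y)=\sum_i d_i(x_i,y_i)$. We study
$$
P_1(r)=\sup_F\,\mu\Big\{F\geqslant \int F\,d\mu+r\Big\},\qquad
P_2(r)=\sup_{d(A,B)\geqslant r}\mu(A)\mu(B),
$$
where $F$ runs over 1-Lipschitz functions and $A,B$ over Borel sets. Let $\mathcal L_i$ be the set of 1-Lipschitz functions on $\Omega_i$ with mean zero. The simplest competitors are the sums $S(x)=\sum_i f_i(x_i)$, $f_i\in\mathcal L_i$, and the parallel half-spaces $\{S\leqslant a\}$, $\{S\geqslant a+r\}$. Denote the suprema over these competitors by $P_1^\Sigma(r)$ and $P_2^\Sigma(r)$, so that $P_m^\Sigma\leqslant P_m$.

Put $K_f(t)=\ln\int e^{tf}d\mu_i$, $K_f^{(1)}(t)=K_f(t)$, $K_f^{(2)}(t)=K_f(t)+K_f(-t)$, and
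$$
L_m(t)=\sum_{i=1}^n\max_{f\in\mathcal L_i}K_f^{(m)}(t),\qquad
I_m(r)=\sup_{t\geqslant0}\,\big(tr-L_m(t)\big),\qquad m=1,2.
$$
The standard estimate, which follows from the coupling of K.\,Marton \cite{M}, is
\begin{equation}
P_m(r)\leqslant e^{-I_m(r)}.\label{chern}
\end{equation}

N.\,Alon, R.\,Boppana and J.\,Spencer \cite{ABS} showed that $I_1$ gives the exact exponential rate of concentration in powers of a graph; see also \cite{BHT}. L.\,Yu \cite{Yu} found exact exponents for powers of Polish spaces. These results leave subexponential factors undetermined. For sums such factors were studied in \cite{BR}, \cite{T}, \cite{FGL}. For Lipschitz functions V.\,Bentkus \cite{Be} and I.\,Pinelis \cite{Pi} obtained the missing factor up to a constant, but with a worst-case exponent in place of $I_1$.

For the binomial law much more is known. A.\,Serov and A.\,Zubkov \cite{SZ}, completing the work of D.\,Alfers and H.\,Dinges \cite{AD}, proved that a binomial variable $X_{n,p}$ satisfies, for integers $np<k<n$,
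\begin{equation}
\mathbf P\{X_{n,p}\geqslant k+1\}\leqslant\Phi\Big(-\sqrt{2nH(k/n,p)}\Big)\leqslant\mathbf P\{X_{n,p}\geqslant k\}.\label{SZ}
\end{equation}
Here $\Phi$ is the standard normal distribution function and $H(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. Thus the exponent alone determines the tail to within one step. Analogues for other classical laws are given in \cite{Ha}.

We show that this phenomenon extends to all Lipschitz functions on all the spaces above. Put
$$
G_m(r)=\Phi\Big(-\sqrt{2I_m(r)/m}\Big)^m,\qquad G_m(r)=0\ \text{ if }\ I_m(r)=\infty .
$$

\textbf{Theorem.} \textit{There is an absolute constant $C$ such that the following holds for every product space as above, for $m=1,2$ and for every $r>0$.}

(a) \textit{We have}
$$
G_m(r)\leqslant P_m^\Sigma(r-26),\qquad
P_m(r+C)\leqslant\Big(1+\frac{C}{(1+I_m(r))^{1/14}}\Big)\,G_m(r).
$$

(b) \textit{If $r\geqslant n^{15/16}$, then}
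$$
P_m(r+C)\leqslant G_m(r)\leqslant P_m^\Sigma(r-26).
$$

(c) \textit{For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending on $\varepsilon$ only, such that}
$$
P_2(r+C_\varepsilon)\leqslant(1+\varepsilon)\,G_2(r).
$$

\medskip

To see what these bounds give, note first that in the range of (b) both $P_m$ and $P_m^\Sigma$ cross the level $G_m(r)$ inside the interval $[r-26,r+C]$. The estimate (\ref{chern}) misplaces this crossing by a quantity of order $\ln n$ already for fair coins and $r=n/4$. By (a) and (c), any two sets may be replaced by two parallel half-spaces at the cost of a factor $1+\varepsilon$ in the product of measures and of $C_\varepsilon+26$ in distance.

If $\Omega_i=\{0,1\}$ and $\mu_i\{1\}=p\leqslant\frac12$, then $I_1(r)=nH(p+r/n,p)$, so $G_1$ is the middle term of (\ref{SZ}). The jumps of the binomial law show that some shift is necessary. For $m=1$ some factor is necessary as well. Indeed, let $p=\frac12$, let $S$ be the centred sum and $F=\min(S,0)$. With probability at least $\frac12$ this function exceeds its mean by $r\sim\sqrt{n/8\pi}$, while $G_1(r-C)\to\Phi(-1/\sqrt{2\pi})<\frac12$.

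The lower bound is a standard change of measure, as in \cite{T}, \cite{FGL}. The new part is the upper bound. We couple two random points as in \cite{M} and move them towards each other by copying coordinates; related interpolations appear in \cite{GRST}. We make the length of the move random. This length can nearly be recovered from the value of $F$ at the new point, so randomizing it lowers the relative entropy. The entropy saved is the factor missing in (\ref{chern}).

\medskip

\textsl{Proof.} We fix $m$ and omit it from the notation. The letter $C$ denotes absolute constants.

\medskip

1. A function $f\in\mathcal L_i$ has oscillation at most 1. Hence $K_f''\leqslant\frac14$ and $|K_f'''|\leqslant K_f''$, so
\begin{equation}
K_f''(s)\leqslant e^{|s-s'|}K_f''(s').\label{var}
\end{equation}
The set $\mathcal L_i$ is compact for pointwise convergence. Therefore each one-sided derivative of $\max_fK_f^{(m)}$ at $t>0$ equals the derivative of $K_f^{(m)}$ for some maximizing $f$, and it lies in $[0,1]$.

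Let $r_\infty=\lim_{t\to\infty}L(t)/t$. For $r>r_\infty$ we have $I(r)=\infty$. For $0<r<r_\infty$ there is $t=t(r)>0$ at which $r$ lies between the one-sided derivatives of $L$. For this $t$
\begin{equation}
I(r)=tr-L(t),\quad I(r+x)\geqslant I(r)+tx,\quad I(r)\leqslant e^tL(t),\quad t\geqslant 2r/n.\label{leg}
\end{equation}
The third relation follows from (\ref{var}) and the formulas $tK'(t)-K(t)=\int_0^tsK''(s)\,ds$ and $K(t)=\int_0^tsK''(t-s)\,ds$. The fourth follows from $K_f''\leqslant\frac14$, which also gives $I(r)\geqslant r^2/n$.

\medskip

2. We prove the lower bound. Put
$$
\Gamma(z)=\Phi(-\sqrt{2z})=\frac1\pi\int_0^{\pi/2}e^{-z/\sin^2\theta}\,d\theta .
$$
This function is log-convex, and $\Gamma(z+x)\leqslant e^{-x}\Gamma(z)$ for $x\geqslant0$. Let $S=\sum f_i$, $K=\sum K_{f_i}$, $t>0$, $z=tK'(t)-K(t)$ and $\sigma^2=K''(t)$. We claim that
\begin{equation}
\mu\{S\geqslant K'(t)-6\}\geqslant e^{-6t}\,\Gamma(z).\label{low}
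\end{equation}
The left side equals $e^{-z}\mathbf E_t[e^{-tZ};Z\geqslant-6]$, where $Z=S-K'(t)$ and the index $t$ refers to the measure $e^{tS-K(t)}\mu$. If $\sigma\leqslant4$, then $\mathbf P_t\{|Z|\leqslant6\}\geqslant\frac12$ by Chebyshev's inequality, and (\ref{low}) follows.

If $\sigma>4$, the Berry--Esseen inequality with constant $0.8$ \cite{vB} gives, for $y\geqslant0$,
$$
\mathbf P_t\{-6\leqslant Z\leqslant y\}\geqslant\Phi(y/\sigma)-\Phi(-6/\sigma)-1.6/\sigma\geqslant\Phi(y/\sigma)-\tfrac12 .
$$
Integrating against $te^{-ty}dy$, we get $\mathbf E_t[e^{-tZ};Z\geqslant-6]\geqslant\Psi(t\sigma)$, where $\Psi(x)=e^{x^2/2}\Phi(-x)$. The function $\Psi(x)$ decreases, $x\Psi(x)$ increases, and $t\sigma\leqslant e^{t/2}\sqrt{2z}$ by (\ref{var}). So $\Psi(t\sigma)\geqslant e^{-t/2}\Psi(\sqrt{2z})$, which proves (\ref{low}).

Now let $0<r<r_\infty$ and $t=t(r)$. Changing the maximizers $f_i$ one at a time, we can make $\sum_i(K_{f_i}^{(m)})'(t)$ differ from $r$ by at most 1. Apply (\ref{low}) to $S$, and for $m=2$ also to $-S$. The corresponding numbers $z$ have sum at most $I(r)+t$. By the properties of $\Gamma$ and (\ref{leg}),
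$$
P^\Sigma(r-13)\geqslant\Big(e^{-6t}\,\Gamma\Big(\frac{I(r)+t}m\Big)\Big)^m\geqslant\Gamma\Big(\frac{I(r)+13t}m\Big)^m\geqslant G(r+13).
$$
For $r\leqslant0$ the left end equals 1, and for $r\geqslant r_\infty$ the right end equals 0. The lower bound is proved.

\medskip

3. We recall Marton's argument, keeping track of its loss. Fix $t>0$ and write $L=L(t)=\sum_k\ell_k$, where $\ell_k=\max_{f\in\mathcal L_k}K_f^{(m)}(t)$. Let $p,q$ be probability densities with respect to $\mu_k$; \emph{for $m=1$ we always take $q\equiv1$.} Integrals and the $L^2$ norm $\|\cdot\|$ refer to $\mu_k$. Put
$$
D(p)=\int p\ln p,\qquad D(p\|q)=\int p\ln\frac pq,\qquad g=p-q,\qquad W(g)=\max_{f\in\mathcal L_k}\int fg .
$$
By the Kantorovich--Rubinstein theorem $W(g)$ is the least mean distance in a coupling of $p$ and $q$.

Let $f$ attain this maximum. Put $p^\circ=e^{tf-K_f(t)}$, and put $q^\circ=1$ for $m=1$, $q^\circ=e^{-tf-K_f(-t)}$ for $m=2$. The \emph{deficit} of the pair is
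\begin{equation}
\begin{split}
\delta(p,q)&=\ell_k+D(p)+D(q)-tW(g)\\
&=D(p\|p^\circ)+D(q\|q^\circ)+\big(\ell_k-K_f^{(m)}(t)\big)\geqslant0 .
\end{split}\label{def}
\end{equation}

Let $Y,X$ be random points with bounded positive densities with respect to $\mu$; for $m=1$ let $X$ have law $\mu$. Let $p_k$ be the conditional density of $Y_k$ given $Y_1,\dots,Y_{k-1}$, and let $q_k$ be defined in the same way for $X$. In the \emph{sequential coupling} the pair $(Y_k,X_k)$ is drawn, given the past, from an optimal coupling of $p_k$ and $q_k$. The latter can be chosen measurably \cite[Corollary 5.22]{V}.

For quantities $a_k$ attached to the steps we write $\langle a\rangle=\sum_k\mathbf Ea_k$. The relative entropies with respect to $\mu$ are $D(Y)=\langle D(p)\rangle$ and $D(X)=\langle D(q)\rangle$. So for every 1-Lipschitz $F$
\begin{equation}
\begin{gathered}
\langle\delta\rangle=L+D(Y)+D(X)-t\langle W(g)\rangle,\\
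\langle W(g)\rangle=\mathbf E\,d(X,Y)\geqslant\mathbf EF(Y)-\mathbf EF(X).
\end{gathered}\label{mar}
\end{equation}
Taking densities proportional to $e^{tF}$ for $Y$ and, if $m=2$, to $e^{-tF}$ for $X$, we obtain
\begin{equation}
\int e^{t(F-\int F d\mu)}d\mu\leqslant e^{L_1(t)},\qquad\int e^{tF}d\mu\int e^{-tF}d\mu\leqslant e^{L_2(t)} .\label{lap}
\end{equation}
These inequalities imply (\ref{chern}).

\medskip

4. The main step is the following improvement of (\ref{chern}): for all $t>0$ with $L=L(t)>0$ and all real $\rho$
\begin{equation}
P(\rho)\leqslant\Big(\frac{4\pi L}m\Big)^{-m/2}\exp\big\{L-t\rho+Ct+C(1+L)^{-1/14}\big\}.\label{main}
\end{equation}
Its proof occupies steps 4--8. Let $c>0$ be a small absolute constant. If $1+t>c\ln L$, then (\ref{main}) follows from (\ref{chern}); consider $t\geqslant1$ and $t<1$ separately. So we assume that $1+t\leqslant c\ln L$.

We write $a\lesssim b$, or $a=O^*(b)$, if $|a|\leqslant e^{C(1+t)}(\ln L)^C\,b$. Only finitely many such factors will occur. We take $c$ so small that each of them is at most $L^{1/100}$ and that $L$ is large.

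In this step $p,q$ take values in $[e^{-2t-1},e^{2t+1}]$. For such densities relative entropy and squared $L^2$ distance agree up to a factor $O^*(1)$, so (\ref{def}) gives
\begin{equation}
\|p-p^\circ\|+\|q-q^\circ\|\lesssim\sqrt\delta .\label{near}
\end{equation}
Define
$$
R_1=\int g\ln p-tW(g),\quad R_2=-\int g\ln q-tW(g),\quad Q_1=\int\frac{g^2}p,\quad Q_2=\int\frac{g^2}q .
$$
The index $j$ runs from 1 to $m$. For $m=1$ all terms with index 2 are omitted.

Since $W$ is positively homogeneous, Taylor's formula gives, for $x_j=O^*(L^{-1/2})$,
\begin{equation}
\delta(p+x_1g,\,q-x_2g)=\delta(p,q)+\sum_j\Big(x_jR_j+\frac{x_j^2}2Q_j\Big)+O^*\big(L^{-3/2}\|g\|^2\big).\label{tay}
\end{equation}
We also have
\begin{equation}
R_j\lesssim\|g\|\sqrt\delta,\qquad\|g\|^2\lesssim tW(g)+\delta,\qquad\sqrt{Q_j}\leqslant mte^{3t/2}\|f\|+O^*(\sqrt\delta).\label{RQ}
\end{equation}
The first estimate follows from $R_1=\int g\ln(p/p^\circ)$, $R_2=-\int g\ln(q/q^\circ)$ and (\ref{near}). The second follows from the first and from $\|g\|^2\lesssim\int g\ln(p/q)=mtW(g)+\sum_jR_j$. For the third, replace $p,q$ by $p^\circ,q^\circ$ using (\ref{near}). These densities are at least $e^{-t}$, and each is within $te^t\|f\|$ of 1 in $L^2$.

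Finally, up to the deficit, $R_1$ and $Q_1$ depend on $p$ alone. Put
$$
p^*=1,\ \ T(p)=-\int\ln p\quad(m=1);\qquad
p^*=\frac{p^{-1}}{\int p^{-1}},\ \ T(p)=\ln\int p^{-1}\quad(m=2).
$$
The functional $T$ is convex; for $m=2$ it is the maximum of $-\int q\ln p-D(q)$ over densities $q$. Eliminating $W(g)$ by (\ref{def}), we get
$$
R_1=-\int q\ln(pq)-\ell_k+\delta=T(p)-D(q\|p^*)-\ell_k+\delta .
$$
The map $p\mapsto p^*$ is $O^*(1)$-Lipschitz in $L^2$ and sends $p^\circ$ to $q^\circ$. So $\|q-p^*\|\lesssim\sqrt\delta$ by (\ref{near}), and
\begin{equation}
R_1=T(p)-\ell_k+O^*(\delta),\qquad\sqrt{Q_1}=N(p)+O^*(\sqrt\delta),\label{sep}
\end{equation}
where $N(p)=\|(p-p^*)/\sqrt p\,\|$ is $O^*(1)$-Lipschitz in $L^2$. For $m=2$ the same holds for $R_2,Q_2$ with $q$ in place of $p$.

\medskip

5. We choose the initial pair of points. For $m=1$ let $F$ be a 1-Lipschitz function with mean zero. For $m=2$ let $A,B$ be nonempty, $d(A,B)\geqslant\rho$, and $F=d(\cdot,A)$. Put
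$$
\psi_1=(2t+1)(\rho-F)_+;\qquad\psi_2=0\ \ (m=1),\qquad\psi_2=(2t+1)F\ \ (m=2).
$$
Let $Y$ and $X$ have densities $e^{-\psi_1}/Z_1$ and $e^{-\psi_2}/Z_2$, and couple them sequentially. The functions $\psi_1,\psi_2$ are $(2t+1)$-Lipschitz, so $p_k,q_k$ satisfy the bounds of step 4.

The quantity to be estimated, $\mu\{F\geqslant\rho\}$ or $\mu(A)\mu(B)$, is at most $Z_1Z_2$. Put $\Delta=L-t\rho-\ln(Z_1Z_2)$. Since $\frac1{12}-\frac1{100}>\frac1{14}$, it suffices to prove that
\begin{equation}
\Delta\geqslant\frac m2\ln\frac{4\pi L}m-6mt-O^*(L^{-1/12}).\label{goal}
\end{equation}
We may therefore assume that $\Delta\leqslant2\ln L$.

Let $w=\langle W(g)\rangle$, $\Pi_1=\mathbf E\psi_1(Y)$, $\Pi_2=\mathbf E\psi_2(X)$ and $\Pi=\Pi_1+\Pi_2$. By (\ref{mar}),
\begin{equation}
\Delta=\langle\delta\rangle+\Pi+t(w-\rho),\qquad t(w-\rho)\geqslant-\Pi/2 .\label{Del}
\end{equation}
Hence $\langle\delta\rangle$, $\Pi$ and $t(w-\rho)$ are all $O^*(1)$.

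Put $v=t^2\langle\|f\|^2\rangle$. From (\ref{var}) and (\ref{def}) we get
$$
\tfrac m2\,ve^{-t}\leqslant L\leqslant\tfrac m2\,ve^t+\langle\delta\rangle .
$$
By (\ref{near}) and the Cauchy--Schwarz inequality, $tw$ differs by $O^*(\sqrt L)$ from $t\langle\int f(p^\circ-q^\circ)\rangle$. By (\ref{var}) the last quantity lies between $mve^{-t}$ and $mve^t$. Using also (\ref{RQ}), we obtain
\begin{equation}
\begin{gathered}
2Le^{-2t}-O^*(\sqrt L)\leqslant t\rho\lesssim L,\qquad\langle\|g\|^2\rangle\lesssim L,\\
\langle Q_j\rangle\leqslant Q+O^*(\sqrt L),\quad\text{where }Q=2mLe^{4t}.
\end{gathered}\label{size}
\end{equation}

\medskip

6. Now we move the points. Put $\eta=L^{-1/6}$ and $\lambda=2Q^{-1/2}\ln L$. Let the variables $\varepsilon_j$ be independent of each other and of $(X,Y)$. Each has the normal law with mean $\lambda$ and variance $1/Q$, conditioned to lie in $[\lambda/2,3\lambda/2]$. The intended length of the $j$-th move is $u_j=(1-\eta)\rho\varepsilon_j$. We have $\mathbf E\varepsilon_j=\lambda$ and $\mathbf E\varepsilon_j^2\leqslant\lambda^2+1/Q$. The differential entropy of $u_j$ is
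\begin{equation}
h(u_j)=\ln\rho+\tfrac12\ln(2\pi e/Q)+O(\eta).\label{hu}
\end{equation}

Given $\varepsilon_1$, mark each coordinate independently with probability $\varepsilon_1$. Go through $k=1,\dots,n$ and replace $Y_k$ by $X_k$ at the marked coordinates. Stop as soon as the total distance moved is at least $u_1$. Call the resulting point $Y'$, and put $U_1=d(Y,Y')$. For $m=2$ construct $X'$ and $U_2$ in the same way from $\varepsilon_2,u_2$ and independent marks, replacing $X_k$ by the original $Y_k$. For $m=1$ put $X'=X$. In all cases $U_j\leqslant u_j+1$.

We claim that
\begin{equation}
\mathbf P\{U_j<u_j\}\leqslant L^{-2},\qquad\text{and so}\qquad t\,\mathbf E(u_j-U_j)_+\lesssim L^{-3/2}.\label{stop}
\end{equation}
Indeed, $\mathbf Ee^{(t+1)(\rho-F(Y))_+}\leqslant Z_1^{-1}\int e^{t(F-\rho)}d\mu$, and for $m=2$ also $\mathbf Ee^{(t+1)F(X)}=Z_2^{-1}\int e^{-tF}d\mu$. These expectations are at least 1, so by (\ref{lap}) each is at most $e^\Delta\leqslant L^2$. For $m=1$ and $s=t/\sqrt L$, (\ref{lap}) and (\ref{var}) give $\ln\mathbf Ee^{sF(X)}\leqslant L(s)\leqslant e^t$. By Markov's inequality and (\ref{size}), both $\rho-F(Y)$ and $F(X)$ are at most $\eta\rho/4$ outside an event of probability $L^{-3}$.

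When this holds, $d(X,Y)\geqslant(1-\eta/2)\rho$. Given $X,Y,\varepsilon_j$, the total distance over all marked coordinates is a sum of independent variables with values in $[0,1]$, and its mean is $\varepsilon_jd(X,Y)$. By Chernoff's inequality this sum is less than $u_j$ with probability at most $\exp(-\eta^2\lambda\rho/32)$. Since $t\lesssim1$, we have $L^{1/6}\lesssim\eta^2\lambda\rho$. This proves (\ref{stop}).

Let $\chi_{jk}$ be the indicator that the $j$-th move has stopped before step $k$, and put $\beta_{jk}=\varepsilon_j(1-\chi_{jk})$. Condition on the variables $\varepsilon_j$ and on everything that happened before step $k$. Then $Y_k'$ and $X_k'$ have densities
$$
p_k'=p_k-\beta_{1k}g_k,\qquad q_k'=q_k+\beta_{2k}g_k .
$$
Also $\mathbf EU_j=\langle\beta_jW(g)\rangle$, so $\langle\varepsilon_j\chi_jW(g)\rangle=\lambda w-\mathbf EU_j$. By (\ref{Del}), (\ref{size}) and (\ref{stop}), this is $O^*(\lambda\eta L/t)$. As $\varepsilon_j\geqslant\lambda/2$, the estimates (\ref{RQ}) give
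\begin{equation}
\langle\chi_j\|g\|^2\rangle\lesssim\eta L,\qquad\langle\chi_j|R_j|\rangle\lesssim\sqrt{\eta L}.\label{rest}
\end{equation}

Quantities of the pair $(p_k',q_k')$ will carry a prime. Apply (\ref{tay}) with $x_j=-\beta_{jk}$. In the quadratic term bound $\beta_{jk}$ by $\varepsilon_j$. In the linear term replace $\beta_{jk}$ by $\varepsilon_j$; by (\ref{rest}) the error is $O^*(\sqrt\eta)$. Since $\varepsilon_j$ is independent of $(X,Y)$, we get
\begin{equation}
\langle\delta'\rangle\leqslant\langle\delta\rangle+\sum_j\Big(-\lambda\langle R_j\rangle+\frac{\lambda^2}2\langle Q_j\rangle\Big)+\frac m2+O^*(L^{-1/12}).\label{prime}
\end{equation}
In particular $\langle\delta'\rangle\lesssim1$.

\medskip

7. We compute the entropy saved by the randomization. The conditional density of $Y_k'$ given only $Y_1',\dots,Y_{k-1}'$ is $\bar p_k=\mathbf E[p_k'\mid Y_1',\dots,Y_{k-1}']$. Put
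$$
J_1=\langle D(p')\rangle-D(Y')=\langle D(p'\|\bar p)\rangle\geqslant0 .
$$
Define $\bar q_k$ and $J_2$ in the same way from $X'$. By convexity of $D$, the mean relative entropy of $Y'$ given $u_1$ is at most $\langle D(p')\rangle$. Hence $J_1$ is at least the mutual information of $u_1$ and $Y'$:
$$
J_1\geqslant h(u_1)-h(u_1\mid Y').
$$

Put
$$
\xi_1=F(Y')-\rho+u_1+1,\qquad\xi_2=-F(X')+u_2+1 .
$$
Since $F$ is 1-Lipschitz and $U_j\leqslant u_j+1$, we have $\xi_1\geqslant F(Y)-\rho$ and $\xi_2\geqslant-F(X)$. So the negative parts satisfy $(2t+1)\mathbf E(\xi_j)_-\leqslant\Pi_j$.

Given $Y'$, the variable $\xi_1$ is a translate of $u_1$. Compare its conditional density with the density proportional to $e^{-tx-(2t+1)x_-}$, whose normalizing constant is $\frac1t+\frac1{t+1}\leqslant e^t/t$. This gives $h(u_1\mid Y')\leqslant t\,\mathbf E\xi_1+\Pi_1+t-\ln t$. The same argument applies to $X'$, so
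\begin{equation}
J_j+t\,\mathbf E\xi_j+\Pi_j\geqslant h(u_j)+\ln t-t .\label{info}
\end{equation}

Next, couple the laws of $Y'$ and $X'$ sequentially, as in step 3. This is a new coupling, with conditional densities $\bar p_k,\bar q_k$; its quantities will carry a bar. We have
\begin{gather*}
\langle W(g')\rangle=w-\sum_j\mathbf EU_j,\\
\langle W(\bar g)\rangle\geqslant\mathbf EF(Y')-\mathbf EF(X')=\rho+\sum_j\mathbf E(\xi_j-u_j-1).
\end{gather*}
Subtracting the definitions of the two deficits and using (\ref{stop}), we obtain
\begin{equation}
\langle\bar\delta\rangle+\sum_j\big(J_j+t\,\mathbf E\xi_j\big)\leqslant\langle\delta'\rangle+t(w-\rho)+mt+O^*(L^{-3/2}).\label{bal}
\end{equation}
Since $t\,\mathbf E\xi_j\geqslant-\Pi_j$, it follows that $\langle\bar\delta\rangle\lesssim1$ and $J_j\lesssim1$. Combining (\ref{bal}) with (\ref{Del}), (\ref{hu}) and (\ref{info}), we get
\begin{equation}
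\Delta\geqslant m\Big(\ln(t\rho)+\frac12\ln\frac{2\pi e}Q-2t\Big)+\langle\delta\rangle+\langle\bar\delta\rangle-\langle\delta'\rangle-O^*(\eta).\label{almost}
\end{equation}

\medskip

8. It remains to show that $\langle\bar\delta\rangle$ compensates the sum in (\ref{prime}). We compare the two couplings by means of (\ref{sep}). This is possible because $\bar p_k$ has the same law in both, and so does $\bar q_k$. All the densities involved are averages of the original ones, so they satisfy the bounds of step 4.

Jensen's inequality gives $\mathbf ET(\bar p_k)\leqslant\mathbf ET(p_k')$, and likewise for $q$. Hence (\ref{sep}) implies $\langle\bar R_j\rangle\leqslant\langle R_j'\rangle+O^*(1)$. By the definition of $R_j$,
$$
R_j'=(1-\beta_1-\beta_2)\big(R_j-\beta_jQ_j+O^*(L^{-1}\|g\|^2)\big).
$$
Here $\langle|R_j|\rangle\lesssim\sqrt L$, and $\langle\beta_jQ_j\rangle=\lambda\langle Q_j\rangle+O^*(\eta\sqrt L)$ by (\ref{rest}). Thus
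\begin{equation}
\langle\bar R_j\rangle\leqslant\langle R_j\rangle-\lambda\langle Q_j\rangle+O^*(L^{1/3}).\label{Rbar}
\end{equation}
Further, $\langle\|\bar p-p'\|^2\rangle\lesssim J_1\lesssim1$ and $\langle\|p'-p\|^2\rangle\lesssim\lambda^2L\lesssim1$, and likewise for $q$. By (\ref{sep}) and Minkowski's inequality, $\langle\bar Q_j\rangle^{1/2}\leqslant\langle Q_j\rangle^{1/2}+O^*(1)$. Therefore
\begin{equation}
\langle\bar Q_j\rangle\leqslant\langle Q_j\rangle+O^*(\sqrt L),\qquad\langle\|\bar g\|^2\rangle\lesssim L .\label{Qbar}
\end{equation}

Now apply (\ref{tay}) to $(\bar p_k,\bar q_k)$ with $x_j=\lambda$, which pushes the two densities apart again. The left side is nonnegative by (\ref{def}). With (\ref{Rbar}) and (\ref{Qbar}) this gives
\begin{align*}
\langle\bar\delta\rangle&\geqslant-\sum_j\Big(\lambda\langle\bar R_j\rangle+\frac{\lambda^2}2\langle\bar Q_j\rangle\Big)-O^*(L^{-1/2})\\
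&\geqslant\sum_j\Big(-\lambda\langle R_j\rangle+\frac{\lambda^2}2\langle Q_j\rangle\Big)-O^*(L^{-1/6}).
\end{align*}
By (\ref{prime}), $\langle\delta\rangle+\langle\bar\delta\rangle-\langle\delta'\rangle\geqslant-\frac m2-O^*(L^{-1/12})$. Substitute this into (\ref{almost}), and note that by (\ref{size})
$$
t\rho\sqrt{2\pi/Q}\geqslant e^{-4t}\sqrt{4\pi L/m}\,\big(1-O^*(L^{-1/2})\big).
$$
This proves (\ref{goal}), and hence (\ref{main}).

\medskip

9. We deduce (a) and (b). For $r\geqslant r_\infty$ we have $P(r+C)=0$ by (\ref{chern}). Let $r<r_\infty$, $t=t(r)$ and $I=I(r)$. By (\ref{leg}), $L\geqslant e^{-t}I$, and so $(1+L)^{-1/14}\leqslant t+2(1+I)^{-1/14}$. The usual bound for Mills' ratio gives
$$
G(r)\geqslant e^{-I}(4\pi I/m)^{-m/2}(1+1/I)^{-m}.
$$
Hence for $I\geqslant1$ and $x\geqslant0$ the inequality (\ref{main}) with $\rho=r+x$ yields
$$
P(r+x)\leqslant G(r)\exp\big\{C_1(1+I)^{-1/14}+(C_1-x)t\big\}
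$$
with an absolute constant $C_1$. For $I<1$ the same estimate follows from (\ref{chern}) and (\ref{leg}), because $G(r)$ is then bounded below.

The choice $x=C_1$ gives (a). If $r\geqslant n^{15/16}$, then $I^{-1/14}\leqslant(r^2/n)^{-1/14}\leqslant n^{-1/16}\leqslant t$, and the choice $x=2C_1$ gives (b).

\medskip

10. We prove (c). Let $m=2$. In view of (a) we may assume that $I(r)\leqslant I_0$, where $I_0$ depends on $\varepsilon$ only. Put $\alpha=\Phi(-\sqrt{I_0})^2\leqslant G(r)$. It is enough to consider disjoint sets with $\mu(A),\mu(B)\geqslant\alpha$.

Let $v_i=\max_{f\in\mathcal L_i}\|f\|^2$ be the spread constants of \cite{ABS}, and let $V=\sum_iv_i$. We show that, uniformly as $V\to\infty$,
\begin{equation}
d(A,B)/\sqrt V\leqslant-\Phi^{-1}(\mu(A))-\Phi^{-1}(\mu(B))+o(1).\label{iso}
\end{equation}
The argument is a discrete version of the martingale proof \cite{CHL}, \cite{BM} of S.\,Bobkov's inequality \cite{Bo}.

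Let $\mathcal U=\Phi'\circ\Phi^{-1}$, so that $\mathcal U\mathcal U''=-1$. Fix $0<\theta<\alpha/2$. Take a smooth nondecreasing function $\omega$ equal to $\theta$ on $(-\infty,-\theta]$ and to $1-\theta$ on $[\theta,\infty)$. The constants in $O(\cdot)$ below may depend on $\theta$. Let $F=d(\cdot,A)/\sqrt V$. For real $z$ put, with respect to $\mu$,
$$
a_k=\mathbf E[\omega(z-F)\mid x_1,\dots,x_k],\qquad b_k=\mathbf E[\omega'(z-F)\mid x_1,\dots,x_k],
$$
and let $\tau_k=(v_1+\dots+v_k)/V$.

As a function of $x_k$, the variable $b_k$ has Lipschitz constant $O(V^{-1/2})$, and $a_k$ has Lipschitz constant at most $V^{-1/2}(b_{k-1}+O(V^{-1/2}))$. So the increments of these martingales are $O(V^{-1/2})$, and their conditional variances are $O(v_k/V)$. For $a_k$ the conditional variance is at most $(b_{k-1}^2+O(V^{-1/2}))\,v_k/V$.

The function $M(a,b,\tau)=\sqrt{\mathcal U(a)^2+\tau b^2}$ is smooth on the compact range of $(a_k,b_k,\tau_k)$, and $\partial M/\partial\tau=b^2/(2M)$. Its second differential in $(a,b)$, on a vector $(y_1,y_2)$, is
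$$
\frac{(\mathcal U'^2-1)y_1^2+\tau y_2^2}M-\frac{(\mathcal U\mathcal U'y_1+\tau by_2)^2}{M^3}\geqslant-\frac{y_1^2}M
$$
by the Cauchy--Schwarz inequality. By Taylor's formula, $\mathbf EM(a_k,b_k,\tau_k)$ decreases at step $k$ by at most $O(V^{-1/2})\,v_k/V$. Summing over $k$ and writing $a(z)=\mathbf E\,\omega(z-F)$, we get
$$
\mathcal U(a(z))\leqslant a'(z)+\mathcal U(\theta)+\mu\{|F-z|\leqslant\theta\}+O(V^{-1/2}).
$$

Let $s=d(A,B)/\sqrt V$. For $\theta\leqslant z\leqslant s-\theta$ we have $\mu(A)-\theta\leqslant a(z)\leqslant1-\mu(B)+\theta$, so $\mathcal U(a(z))\geqslant\mathcal U(\alpha/2)$. Divide by $\mathcal U(a(z))$ and integrate over these $z$. Then either $s\leqslant2\theta$ or
\begin{multline*}
(s-2\theta)\Big(1-\frac{\mathcal U(\theta)+O(V^{-1/2})}{\mathcal U(\alpha/2)}\Big)\\
\leqslant-\Phi^{-1}(\mu(A)-\theta)-\Phi^{-1}(\mu(B)-\theta)+\frac{2\theta}{\mathcal U(\alpha/2)} .
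\end{multline*}
Letting $V\to\infty$ and then $\theta\to0$, we obtain (\ref{iso}).

By (\ref{var}), $Vt^2e^{-t}\leqslant L(t)\leqslant Vt^2e^t$. For $V\geqslant1$ the choice $t=V^{-1/2}$ shows that $r\leqslant(I_0+e)\sqrt V$. The ratio $L(t)/t$ is nondecreasing, and for large $V$ it exceeds $r$ at $t=2r/V$. So only $t\leqslant2r/V$ contribute to $I(r)$, and $I(r)\leqslant r^2/(4V)+o(1)$. If $d(A,B)\geqslant r$, then (\ref{iso}) and the log-concavity of $\Phi$ give
$$
\mu(A)\mu(B)\leqslant\Phi\Big(-\frac r{2\sqrt V}+o(1)\Big)^2\leqslant(1+\varepsilon)\,G(r)
$$
for $V\geqslant V_0(\varepsilon)$. For $V<V_0$ the estimate (\ref{chern}) gives $P(r+C_\varepsilon)\leqslant\exp(eV_0-C_\varepsilon)\leqslant\alpha$ if $C_\varepsilon$ is large enough. This completes the proof.

\medskip

\textsl{Remark.} In the upper bound of (a) the rate $I_m$ may be replaced by any nonnegative lower bound for it. For example, if $\Omega_i$ has diameter $c_i\leqslant1$, then $I_1(r)\geqslant2r^2/\sum c_i^2$. So every 1-Lipschitz function satisfies, for $r>0$,
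$$
\mu\Big\{F\geqslant\int F\,d\mu+r+C\Big\}\leqslant\big(1+C(1+z)^{-1/7}\big)\,\Phi(-z),\qquad z=\frac{2r}{\sqrt{\sum c_i^2}}\,.
$$
This is the bounded differences inequality with the normal tail in place of $e^{-z^2/2}$.

We have not tried to optimize the exponents $1/14$ and $15/16$. We do not know whether (c) holds with $\varepsilon=0$. The theorem does not cover deviations from the median, or pairs of sets whose two measures are prescribed separately.

\end{document}
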